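# Concave stock demand and optimal glide paths with unhedgeable endowments

Claude

*Autonomous unpublished manuscript*

---

We determine the shape of the optimal strategy of an investor who maximizes power utility of terminal wealth in a Black–Scholes market with one stock. She receives a geometric Brownian endowment that cannot be fully hedged, and her equity share is confined to a compact interval with the Merton ratio in its interior. The share exceeds the Merton ratio exactly when the correlation between stock and endowment is below a critical value, as conjectured by Belak, Chen, Mereu and Stelzer. Our main results assume constant endowment volatility and, for subcritical correlation, read as follows. The amount held in the stock is jointly concave in wealth and income, and it is nonincreasing in unhedgeable income risk. If expected income is log-concave in age, the share is nonincreasing in age at every fixed wealth-to-income ratio, and no other income profile has this property at all interest rates. For the same profiles, the share is nondecreasing in age at every fixed ratio of wealth to human capital. Under explicit parameter conditions, the share held along the optimal wealth path is a supermartingale.

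---

Members of defined contribution pension plans are commonly advised to reduce their equity share as they age, and to hold less equity if their earnings are insecure. The usual justification goes back to Merton [21] and Bodie, Merton and Samuelson [4]. If income can be replicated and borrowed against, the optimal share at time $t$, wealth $x$ and income $y$ is
$$
\pi_M+(\pi_M-\pi_H)\,\frac{\varphi(t)y}{x}. \tag{0.1}
$$
Here $\pi_M$ is the Merton ratio, $\pi_H$ is the stock exposure of income, and $\varphi(t)y$ is human capital; see also Donisch and Knochenhauer [11]. Actual savers cannot replicate their wages and face limits on leverage. No explicit formula is known in that case. Analytical work such as [12, 18] characterizes the value function and the optimal controls, whereas the familiar life-cycle conclusions rest largely on approximations and numerical solutions [6, 9, 23].

Our starting point is the model of Belak, Chen, Mereu and Stelzer [3], who construct the optimal strategy with unhedgeable income and bounded portfolio weights. They observe both falling and rising age profiles numerically, and they conjecture that a critical correlation $\rho^*$ decides on which side of $\pi_M$ the strategy lies.

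We prove this conjecture for all continuous time-varying income coefficients, and we show that the share moves monotonically towards $\pi_M$ as wealth grows (Theorem 4.1). Our main results assume in addition that income volatility is constant. For $\rho<\rho^*$ they are as follows.

1. The amount invested in the stock is jointly concave in wealth and income (Theorem 4.2).
2. Raising unhedgeable income risk, with expected income and its covariance with the stock fixed, lowers the share at every age and wealth level (Theorem 4.3).
3. At fixed $x/y$, the share falls with age if expected income is log-concave in age. Log-concavity is also necessary if this is to hold at every interest rate, the Sharpe ratio being fixed (Theorem 5.1).
4. If $\varphi$ is nonincreasing, then at a fixed ratio of wealth to human capital the share *rises* with age (Theorem 5.2). This effect is absent from (0.1). It shows that the complete-market criterion for a glide path, namely that $\varphi$ be nonincreasing, is no longer sufficient.
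5. Under either of two explicit parameter conditions, the share held along the optimal path is a supermartingale (Theorem 5.4). Without such conditions its expectation can increase even when statement 3 applies (Proposition 5.5).

The changes in statements 2–4 are strict wherever the portfolio constraint is slack, and weak otherwise. For $\rho>\rho^*$, statements 1–4 hold with the directions of the effects reversed.

The method builds on the Riccati transformation of the Hamilton–Jacobi–Bellman (HJB) equation, due to Abe and Ishimura [1] and developed for pension problems in [10, 16, 20]. The closest result is that of Macová and Ševčovič [20, Theorem 5]. For constant coefficients, relative risk aversion above one and no binding constraint, they bound the optimal share between two expressions of the form (0.1). This gives the conjectured sign in their setting, and Proposition 3.3 extends such bounds to ours. Two-sided bounds do not give monotonicity or concavity, and to our knowledge statements 1–5 are new.

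In complete markets, shape properties of risk tolerance and their consequences for the horizon effect are studied in [5, 14, 24]. Statement 2 is a dynamic counterpart of the static background risk theorems in [13, 17]. Those theorems require properties of the utility function which, in a dynamic problem, must be established for the value function. Statement 1 is a portfolio analogue of the concavity of the consumption function [7].

The main new tool is Proposition 3.5, a one-sided bound on the second derivative of indirect risk aversion, and thus on the fourth derivative of the value function. It is in the spirit of the Aronson–Bénilan estimate [2]. The portfolio constraint is the chief obstacle, because it makes the equation nonsmooth where it starts to bind. We find two correction terms, vanishing where the constraint is slack, which allow the bound to pass through this free boundary.

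Section 1 sets up the model and Section 2 reduces the HJB equation. Section 3 contains the analysis of the reduced equation. Section 4 treats wealth and income risk, Section 5 treats age, and Section 6 concludes.

## 1 The model

Let $W^1,W^2$ be independent Brownian motions on a filtered probability space satisfying the usual conditions, and fix $T>0$. The interest rate is $r$. The stock is driven by $W^1$ and has volatility $\sigma>0$ and Sharpe ratio $\theta$. The endowment, or income, follows
$$
dc_t=\mu_C(t)c_t\,dt+\sigma_C(t)c_t\bigl(\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW^2_t\bigr),
$$
where $|\rho|<1$ and the functions $\mu_C$ and $\sigma_C>0$ are continuous on $[0,T]$. Note that $t\mapsto\mathbb E[c_t]$ is log-concave if and only if $\mu_C$ is nonincreasing.

A strategy is a progressively measurable process $\pi$ with values in a compact interval $[\underline\pi,\overline\pi]$. It generates the wealth
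$$
dA_t=\bigl[(r+\sigma\theta\pi_t)A_t+c_t\bigr]dt+\sigma\pi_tA_t\,dW^1_t .
$$
For $\gamma<1$, $\gamma\ne0$, and initial values $A_t=x>0$, $c_t=y>0$, the value function is
$$
V(t,x,y):=\sup_\pi\mathbb E\bigl[A_T^\gamma/\gamma\bigr].
$$
We write $R:=1-\gamma$ and $\pi_M:=\theta/(R\sigma)$, and assume throughout that
$$
\underline\pi<\pi_M<\overline\pi .
$$
As $c$ is a geometric Brownian motion, the a priori estimates in [3] give
$$
\sup_\pi\mathbb E\Bigl[\sup_{t\le t'\le T}\bigl(A_{t'}^{\,l}+c_{t'}^{\,l}\bigr)\Bigr]<\infty\qquad\text{for all }l\in\mathbb R. \tag{1.1}
$$

We shall use the following functions of time:
$$
\pi_H:=\frac{\rho\sigma_C}{\sigma},\qquad \eta:=\sqrt{1-\rho^2}\,\sigma_C,\qquad k:=\theta-R\rho\sigma_C=R\sigma(\pi_M-\pi_H),
$$
$$
\delta:=r-\mu_C+\rho\theta\sigma_C,\qquad \varphi(t):=\int_t^T\exp\Bigl(-\int_t^{t'}\delta\Bigr)dt' . \tag{1.2}
$$
Thus $\eta$ is the unhedgeable volatility of income. We call $\varphi(t)y$ *human capital*. It is the present value of future income when unhedgeable risk carries no premium.

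The critical correlation is $\rho^*(t):=\theta/(R\sigma_C(t))$, and $k$ has the sign of $\rho^*-\rho$. Put $\pi_0:=\overline\pi$ when $k>0$ and $\pi_0:=\underline\pi$ when $k<0$, and define
$$
p_0:=\sigma(\pi_0-\pi_H),\qquad q_0:=k/p_0\in(0,R),\qquad v_0:=R/q_0>1 .
$$
When $k=0$ we set $p_0=q_0=0$ and $v_0=\infty$.

## 2 The optimization problem: reduction to a conservation law

Consider a function $y^\gamma u(t,z)$ with $z=x/y$ and $u_z>0$, and let $q:=-zu_{zz}/u_z$ be its relative risk aversion. Write $p:=\sigma(\pi-\pi_H)$ and $\kappa:=\gamma(\mu_C-R\sigma_C^2/2)$. The generator $\mathcal G^\pi$ of $(A,c)$ satisfies
$$
y^{-\gamma}\mathcal G^\pi(y^\gamma u)=\kappa u+u_z+zu_z\Bigl[\delta+R\eta^2+kp-\frac q2(p^2+\eta^2)\Bigr]. \tag{2.1}
$$
We encode the maximization over $\pi$ in the function
$$
m(t,q):=\eta(t)^2+p_0(t)^2\,\mathbf 1_{\{q<q_0(t)\}}, \tag{2.2}
$$
which is nonincreasing in $q$. To any pair $(m,\delta)$ we associate
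$$
a(t,q):=\int_0^1\vartheta\,m(t,\vartheta q)\,d\vartheta,\qquad M(t,q):=\int_q^Rm(t,\vartheta)\,d\vartheta,\qquad \Psi:=\delta+M+qa .
$$
For $0<q\le R$ we then have
$$
\Psi(t,q)=\delta(t)+\int_0^R\min\{1,\vartheta/q\}\,m(t,\vartheta)\,d\vartheta. \tag{2.3}
$$

**Lemma 2.1** (The Hamiltonian). *Let $m$ be given by (2.2) and let $0<q\le R$. The bracket in (2.1) has maximum $\Psi(t,q)$ over $\pi\in[\underline\pi,\overline\pi]$. The unique maximizer is*
$$
\pi=\pi_H+(\pi_M-\pi_H)\min\{R/q,\,v_0\}, \tag{2.4}
$$
*and at this maximizer $a=(p^2+\eta^2)/2$.*

*Proof.* The unconstrained maximizer is $p=k/q$. Since $p=k/R$ is feasible and $q\le R$, only the endpoint $p_0$ can bind. Hence $p=k/\max\{q,q_0\}$, which is (2.4). Integrating (2.2) gives $a=(p^2+\eta^2)/2$ and
$$
M=\eta^2(R-q)+p_0^2(q_0-q)^+=\eta^2(R-q)+p(k-qp).
$$
The bracket therefore equals $\delta+M+qa$. ∎

We use the coordinates $\tau=T-t$ and $\xi=\log z$ alongside $(t,z)$, keeping the same symbol for a function in both. The HJB equation reads
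$$
u_\tau=\kappa u+u_z\bigl(1+z\Psi(t,q)\bigr),\qquad u|_{\tau=0}=z^\gamma/\gamma. \tag{2.5}
$$
A dot will denote the operator $q\,\partial_q$. For smooth $m$ we have $\dot a=m-2a$, $\dot M=-qm$ and $\Psi_q=-a$. Differentiating (2.5) in $z$ gives $(\log u_z)_\tau=\kappa-J$, where
$$
J:=aq_\xi+e^{-\xi}q-(1-q)\Psi .
$$
As $(\log u_z)_\xi=-q$, we are led to the Cauchy problem
$$
q_\tau=J_\xi=(aq_\xi)_\xi+(a+\delta+M+e^{-\xi})q_\xi-e^{-\xi}q,\qquad q|_{\tau=0}=R. \tag{2.6}
$$
In terms of
$$
\lambda:=\log q,\qquad s:=\lambda_\xi,\qquad \Gamma:=s_\xi+s-s^2,
$$
it takes the form
$$
\lambda_\tau=a\Gamma+ms^2+(\delta+M)s-e^{-\xi}(1-s). \tag{2.7}
$$
Finally, we define $v$ and $h$ by
$$
v:=\frac Rq=1+\frac hz .
$$
By (2.4), $h$ takes the place of $\varphi$ in (0.1). With $\chi:=1/z=e^{-\xi}$ we record that
$$
\chi v_\chi=sv,\qquad \chi^2v_{\chi\chi}=-\Gamma v. \tag{2.8}
$$

## 3 The equation for the risk aversion

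The function (2.2) is discontinuous. We therefore solve (2.6) for smooth coefficients and then show that the solutions converge to the risk aversion of $V$.

A *smooth datum* is a pair $m\in C^\infty([0,T]\times\mathbb R)$, $\delta\in C^\infty([0,T])$ such that $m_q\le0$ and $\underline m\le m\le\overline m$ for positive constants $\underline m,\overline m$. For a smooth datum, $\varphi$ is defined from its $\delta$ by the integral in (1.2), so that $\varphi_\tau=1-\delta\varphi$.

### 3.1 Smooth solutions and bounds

**Lemma 3.1** (Maximum principle). *Let $f\in C^{1,2}([0,T]\times\mathbb R)$ satisfy $|f|\le Ce^{C|\xi|}$, $f|_{\tau=0}\ge0$ and*
$$
f_\tau\ge af_{\xi\xi}+(e^{-\xi}+b)f_\xi+df,
$$
*where $a,b,d$ are functions with $0\le a\le C$, $|b|\le C$ and $d\le C(1+e^{-\xi})$. Then $f\ge0$.*

*Proof.* Fix $K>C$. The function $e^{-\xi}(K\tanh(K\xi)+C)$ is bounded above on $\mathbb R$. Hence $\Lambda:=e^{K'\tau}\cosh(K\xi)$ satisfies the differential inequality strictly if $K'$ is large. For $\varepsilon>0$, the function $f+\varepsilon\Lambda$ is positive at $\tau=0$ and for large $|\xi|$. At a first zero it would violate the strict inequality, so it is positive everywhere. Let $\varepsilon\downarrow0$. ∎

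**Proposition 3.2** (Smooth solutions). *For every smooth datum, (2.6) has a solution $q\in C^\infty([0,T]\times\mathbb R)$ with*
$$
0<q\le R,\qquad 0\le s\le1 .
$$
*Moreover, $|s_\xi|+|\lambda_\tau|\le C(1+e^{-\xi})$ and $|\lambda|\le C+|\xi|$, where $C$ depends on the datum.*

*Proof.* Step 1: Truncation. On the right-hand side of (2.6), replace $e^{-\xi}$ by $j(\xi):=1/(e^\xi+\varepsilon)$. The resulting equation is uniformly parabolic, with principal part in divergence form. Its coefficients are smooth with bounded derivatives when $q$ is bounded, its lower-order part is linear in $q_\xi$, and its zeroth-order term is dissipative. By [19, Theorem V.8.1] and Schauder estimates, it has a smooth solution which is bounded together with all its derivatives. The classical maximum principle gives $Re^{-\tau/\varepsilon}\le q\le R$.

Equation (2.7) holds with $j$ in place of $e^{-\xi}$. Differentiating it gives
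$$
s_\tau=as_{\xi\xi}+bs_\xi+\bigl[\dot a\,s^2(1-s)+\dot m\,s^3-qm\,s^2-j'(1-s)\bigr]
$$
with $b$ bounded. The bracket is nonnegative at $s=0$ and nonpositive at $s=1$. Since $s=0$ initially, $0\le s\le1$.

Step 2: Estimates independent of $\varepsilon$. Fix $\xi_0$, put $\nu:=\min\{1,e^{\xi_0}\}$, and rescale by $\tau=\nu^2\tau'$ and $\xi=\xi_0+\nu\xi'$, where $|\xi'|<1$. Then
$$
q_{\tau'}=(aq_{\xi'})_{\xi'}+F_1,\qquad s_{\tau'}=(as_{\xi'}+F_2)_{\xi'},
$$
with
$$
F_1=\nu^2q\bigl[(a+\delta+M+j)s-j\bigr],\qquad F_2=\nu\bigl[a(s-s^2)+ms^2+(\delta+M)s-j(1-s)\bigr].
$$
The function $\nu j$ and its derivatives are bounded uniformly in $\xi_0$ and $\varepsilon$. The same is therefore true of $a,F_1,F_2$ as functions of $(\tau',\xi',q,s)$ with $(q,s)\in[0,R]\times[0,1]$.

The De Giorgi–Nash estimate now bounds Hölder norms of $q$ and $s$ on interior cylinders of fixed size, and Schauder estimates bound all derivatives in turn [19, Chapters III and IV]. These estimates hold up to $\tau'=0$ because the initial values are constant. In particular $|s_\xi|\le C/\nu$ at $\xi_0$. The bound on $\lambda_\tau$ follows from the equation, and together with $0\le s\le 1$ it gives the bound on $\lambda$. A subsequential limit as $\varepsilon\downarrow0$ is the required solution. ∎

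For each smooth datum we fix such a solution.

**Proposition 3.3** (Bounds on $h$). *With $L:=(1+R)\overline m$,*
$$
e^{-L\tau}\varphi\le h\le\varphi,\qquad \frac{\tau^3}{C(1+z)}\le\varphi-h\le\frac Cz, \tag{3.1}
$$
*where $C$ depends only on $R,T,\underline m,\overline m$ and $\sup|\delta|$.*

*Proof.* From $z+h=Re^{\xi-\lambda}$ we obtain
$$
h-h_\xi=s(z+h),\qquad h_{\xi\xi}-h_\xi=-\Gamma(z+h),\qquad h_\tau=-\lambda_\tau(z+h).
$$
Put $D:=M+mh/(z+h)$ and
$$
\mathcal Pf:=f_\tau-af_{\xi\xi}-(e^{-\xi}+\delta+D+ms-a)f_\xi+\delta f .
$$
Then (2.7) becomes $\mathcal Ph=1-Dh$, while $\mathcal P\varphi=1$. Since $h/(z+h)=1-q/R\in[0,1)$, we have
$$
\underline m\,\frac h{z+h}\le D\le L\,\frac h{z+h}.
$$
Lemma 3.1 applies to both $\mathcal P$ and $\mathcal P+D$. The first pair of bounds follows from $\mathcal P(\varphi-h)=Dh\ge0$ and $(\mathcal P+D)(e^{-L\tau}\varphi)\le1$.

Those bounds imply $\tau^2/(C(1+z))\le Dh\le C/z$. Direct calculation gives $\mathcal P(\tau^3/(1+z))\le C\tau^2/(1+z)$, and $\mathcal P(e^{K\tau}/z)\ge1/z$ for large $K$. Comparing $\varphi-h$ with multiples of these two functions proves the second pair. ∎

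### 3.2 Identification of the value function

Let $(m,\delta)$ now be the pair (2.2), (1.2) of the model. An *approximating sequence* is a sequence of smooth data $(m^n,\delta^n)$ with common bounds $\underline m,\overline m$, such that $\delta^n\to\delta$ uniformly and $m^n\to m$ in $L^1([0,T]\times[0,R])$. Such sequences exist by mollification. A superscript $n$ marks the associated objects.

**Theorem 3.4** (Identification). *We have $V=y^\gamma u(t,x/y)$, where $u\in C^{1,2}([0,T]\times(0,\infty))$ solves (2.5) and $u_z>0$. For every approximating sequence, $q^n\to q:=-zu_{zz}/u_z$ locally uniformly on $[0,T]\times(0,\infty)$. The bounds (3.1) hold in the limit. The optimal strategy is unique up to null sets and equals $\pi^*_t=\hat\pi(t,A_t/c_t)$, where*
$$
\hat\pi(t,z)=\pi_M+(\pi_M-\pi_H)\min\Bigl\{\frac{h(t,z)}z,\;v_0-1\Bigr\}. \tag{3.2}
$$

For continuously differentiable $\mu_C$ and $\sigma_C$, classical regularity and the feedback form of the optimizer are due to [3]. What we need in addition is the convergence of $q^n$.

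*Proof.* Step 1: Approximate value functions. Define $\ell^n:=-R\xi+\int_0^\tau(\kappa-J^n)\,d\tau'$. By (2.6), $\ell^n_\xi=-q^n$. Choose $u^n$ with $u^n_z=e^{\ell^n}$. The residual
$$
u^n_\tau-\kappa u^n-u^n_z\bigl(1+z\Psi^n(t,q^n)\bigr)
$$
has $z$-derivative $u^n_z(\ell^n_\tau-\kappa+J^n)=0$. We make it vanish by letting $u^n|_{z=1}$ solve the corresponding linear ordinary differential equation with initial value $1/\gamma$. Thus $u^n$ solves (2.5) with $\Psi^n$ in place of $\Psi$.

Since $0\le q^n_\xi\le q^n\le R$, the functions $J^n$ and $\ell^n$ are bounded at $\xi=0$, uniformly in $n$. Consequently
$$
|\ell^n|\le C+R|\xi|,\qquad |u^n|+zu^n_z\le Ce^{(R+1)|\xi|}, \tag{3.3}
$$
and $u^n_\tau$, $u^n_{zz}$ and $u^n_{zzz}$ are locally bounded, all uniformly in $n$.

Step 2: Verification. By (2.3), for $0<q\le R$,
$$
|\Psi^n-\Psi|(t,q)\le\omega_n(t):=|\delta^n-\delta|(t)+\int_0^R|m^n-m|(t,\vartheta)\,d\vartheta,
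$$
and $\int_0^T\omega_n\to0$. Put $V^n:=y^\gamma u^n(t,x/y)$. By (2.1) and Lemma 2.1,
$$
V^n_t+\mathcal G^\pi V^n\le\omega_n\,xV^n_x\qquad\text{for all }\pi\in[\underline\pi,\overline\pi].
$$
For the feedback (2.4) built from $q^n$, the left-hand side is at least $-\omega_nxV^n_x$. This feedback is bounded and locally Lipschitz in the state, uniformly in time. Its wealth equation therefore has a unique strong solution, which stays positive and finite by (1.1).

Now apply Itô's formula. By (1.1) and (3.3), the stochastic integrals are martingales and the error terms are integrable uniformly in the strategy. We obtain
$$
|V^n-V|(t,x,y)\le C(x,y)\int_0^T\omega_n\to0 .
$$

Step 3: The limit. By the bounds of Step 1 and interpolation in $z$, the functions $u^n,u^n_z,u^n_{zz}$ converge locally uniformly to $u:=V(\cdot,\cdot,1)$ and its derivatives, and $u_z>0$. Hence $q^n\to q$ locally uniformly, and (3.1) and (3.3) persist. In particular $0<q\le R$. Passing to the limit in the time-integrated equation shows that $u\in C^{1,2}$ solves (2.5).

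The function $q$ is Lipschitz in $\xi$, so Step 2 applies to $V$ itself, with no error term. A strategy is thus optimal if and only if it maximizes (2.1) almost everywhere, and (2.4) gives (3.2). ∎

### 3.3 A second-order estimate

In this subsection $\sigma_C$ is constant, and hence so are $\eta,k,p_0,q_0$. Call a smooth datum *regular* if $m=m(q)\ge\eta^2$ does not depend on time and the nonnegative functions
$$
\alpha:=\frac{M-\eta^2(R-q)}a,\qquad \beta:=\frac{m-\eta^2}a
$$
are nonincreasing on $(0,R]$. No further condition is imposed on $\delta$.

**Proposition 3.5** (Second-order estimate). *For a regular datum,*
$$
Y:=\Gamma+\alpha s+\beta s^2\ge0\qquad\text{on }[0,T]\times\mathbb R .
$$

*Proof.* Step 1: Splitting the equation. Write $Y=s_\xi+\Phi(\lambda,s)$, where
$$
\Phi:=(1+\alpha)s+(\beta-1)s^2,\qquad \Phi_\lambda=\dot\alpha s+\dot\beta s^2\le0 .
$$
Equation (2.7) becomes
$$
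\lambda_\tau=aY+\delta s+\eta^2H_1+H_2,\qquad H_1:=(R-q)s+s^2,\quad H_2:=e^{-\xi}(s-1). \tag{3.4}
$$
Let $\mathcal Tf:=f_{\xi\xi}+\Phi_sf_\xi+\Phi_\lambda f$. By the chain rule, $Y_\tau=\mathcal T\lambda_\tau$ and $Y_\xi=\mathcal Ts$. We apply $\mathcal T$ to each of the four terms in (3.4).

The second term gives $\delta Y_\xi$. The first gives
$$
\mathcal T(aY)=aY_{\xi\xi}+(2\dot as+a\Phi_s)Y_\xi+(\mathcal Ta)Y .
$$
Here the coefficient of $Y_\xi$ is bounded, and $|\mathcal Ta|\le C(1+|s_\xi|)\le C(1+e^{-\xi})$.

Step 2: The risk term. Put $N:=R-q+2s$. Then $H_1=Ns-s^2$ and
$$
(H_1)_\xi=Ns_\xi-qs^2,\qquad (H_1)_{\xi\xi}=Ns_{\xi\xi}+2s_\xi^2-3qss_\xi-qs^3 .
$$
Substituting $s_\xi=Y-\Phi$ in the term $-3qss_\xi$ yields
$$
\mathcal TH_1=NY_\xi-3qsY+2s_\xi^2+qs\,(3\Phi-s\Phi_s-s^2)-s^2\Phi_\lambda .
$$
Since $0\le s\le1$,
$$
3\Phi-s\Phi_s-s^2=s\bigl[2(1-s)+2\alpha+\beta s\bigr]\ge0 .
$$
Hence $\mathcal TH_1\ge NY_\xi-3qsY$.

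Step 3: The endowment term. We have
$$
(H_2)_\xi=e^{-\xi}(s_\xi+1-s),\qquad (H_2)_{\xi\xi}=e^{-\xi}(s_{\xi\xi}-2s_\xi-1+s).
$$
Therefore
$$
\begin{aligned}
e^\xi\,\mathcal TH_2&=Y_\xi-2Y+2\Phi+(1-s)(\Phi_s-1)-\Phi_\lambda\\
&=Y_\xi-2Y+\alpha(1+s)+2\beta s-\Phi_\lambda\;\ge\;Y_\xi-2Y .
\end{aligned}
$$

Step 4: Conclusion. Adding the four contributions gives
$$
Y_\tau\ge aY_{\xi\xi}+(e^{-\xi}+b)Y_\xi+dY,
$$
with $b$ bounded and $|d|\le C(1+e^{-\xi})$. Moreover $Y|_{\tau=0}=0$ and $|Y|\le C(1+e^{-\xi})$. Lemma 3.1 completes the proof. ∎

It remains to smooth (2.2) in a way that makes the data regular.

**Lemma 3.6** (Regular approximation). *Let $\sigma_C$ be constant and put $\beta_0:=2p_0^2/(p_0^2+\eta^2)<2$. Any smooth functions $\delta^n$ converging uniformly to $\delta$ can be completed to an approximating sequence of regular data with*
$$
\beta^n\le\beta_0\mathbf 1_{\{q<q_0\}},\qquad \alpha^n\le\beta_0(q_0-q)^+\qquad\text{on }(0,R]. \tag{3.5}
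$$

*Proof.* If $k=0$, take $m^n=\eta^2$. Otherwise let $0<\varepsilon<q_0/3$. Choose a smooth nonincreasing function $\beta$ that equals $\beta_0$ for $q\le q_0-\varepsilon$ and vanishes for $q\ge q_0$. Let $a$ equal $(p_0^2+\eta^2)/2$ for $q\le q_0-\varepsilon$. This constant solves
$$
\dot a=\eta^2-(2-\beta)a,
$$
and we continue $a$ as a solution for larger $q$. Set $m:=\eta^2+\beta a$.

The equation keeps $a$ positive. It also gives $(q^2a)'=qm$, so $a$ is the function associated with $m$ in Section 2. From $(\dot a)'=-(2-\beta)\dot a/q+\beta'a$ we get $\dot a\le0$. Thus $m$ is smooth and nonincreasing, lies in $[\eta^2,\eta^2+p_0^2]$, and agrees with (2.2) outside $[q_0-\varepsilon,q_0]$.

Since $\beta a$ is nonincreasing, $\alpha=a^{-1}\int_q^R\beta a\le\beta\,(q_0-q)^+$, which gives (3.5). Finally,
$$
\dot\alpha=-q\beta-\alpha\,\dot a/a .
$$
The last term vanishes outside $[q_0-\varepsilon,q_0]$. On that interval, $-\dot a/a\le2$ gives $\dot\alpha\le\beta(2\varepsilon-q)\le0$. Letting $\varepsilon\downarrow0$ along a sequence yields the claim. ∎

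### 3.4 The linearized equation

The linearization of (2.7) at its solution is
$$
\mathcal Lf:=f_\tau-af_{\xi\xi}-\bigl[e^{-\xi}+a(1-2s)+2ms+\delta+M\bigr]f_\xi-\bigl[\dot a\Gamma+\dot ms^2-qms\bigr]f .
$$
Differentiating (2.7) gives
$$
\mathcal Ls=e^{-\xi}(1-s),\qquad\text{and}\qquad \mathcal L\lambda_\tau=\delta_\tau s\quad\text{if $m$ does not depend on time.} \tag{3.6}
$$

To keep inequalities strict in the limit, we use the weak Harnack inequality [22] in the following chained form. Let $P\ge0$ be smooth with $P_\tau\ge(aP_\xi+BP)_\xi$. Let $Q,Q'\subset(0,T]\times\mathbb R$ be compact, with all times in $Q$ smaller than all times in $Q'$. Then
$$
\int_QP\le C\min_{Q'}P, \tag{3.7}
$$
where $C$ depends only on $Q$, $Q'$, positive upper and lower bounds for $a$, and local bounds for $B$.

**Lemma 3.7** (Positivity). *Along an approximating sequence, let $f^n$ be smooth functions of at most exponential growth in $\xi$, with $\mathcal L^nf^n\ge0$ and $f^n|_{\tau=0}\ge0$. Then $f^n\ge0$.*

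*Suppose also that every strip $(0,\tau_0)\times\mathbb R$ contains a compact set $Q$ with $\liminf_n\int_Qf^n>0$. Then $\liminf_n\min_{Q'}f^n>0$ for every compact $Q'\subset(0,T]\times\mathbb R$.*

*Proof.* The first claim follows from Lemma 3.1 and Proposition 3.2. Linearizing (2.6) in place of (2.7) shows that $P=qf$ satisfies
$$
P_\tau-(aP_\xi+BP)_\xi=q\,\mathcal Lf,\qquad B=(m-2a)s+a+\delta+M+e^{-\xi}.
$$
The functions $a^n$, $1/a^n$, $B^n$, $q^n$ and $1/q^n$ are locally bounded uniformly in $n$. The second claim therefore follows from (3.7). ∎

## 4 The optimal strategy: wealth and income risk

From now on $q,\lambda,v,h$ without a superscript refer to the value function. By (3.2), inequalities for $h/z$ translate into inequalities for $|\hat\pi-\pi_M|$. When $k\ne0$, strict inequalities remain strict where the constraint is slack.

**Theorem 4.1** (Position relative to the Merton ratio). *For all $t<T$ and $z>0$,*
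$$
\operatorname{sign}\bigl(\hat\pi(t,z)-\pi_M\bigr)=\operatorname{sign}\bigl(\rho^*(t)-\rho\bigr).
$$
*If $\rho\ne\rho^*(t)$, there is $z_0(t)\in(0,\infty)$ such that $\hat\pi(t,\cdot)=\pi_0$ on $(0,z_0(t)]$. On $[z_0(t),\infty)$, the function $\hat\pi(t,\cdot)$ is strictly monotone with limit $\pi_M$.*

*Proof.* By (3.1), $h>0$ for $t<T$, so the sign follows from (3.2). The same bounds show that $\lambda$ tends to $-\infty$ as $z\downarrow0$ and to $\log R$ as $z\to\infty$, locally uniformly in $\tau>0$. Since $\lambda^n\to\lambda$ and (3.6) holds, $f^n=s^n$ satisfies all hypotheses of Lemma 3.7. Hence $\lambda$ is strictly increasing in $z$, and $h/z$ decreases strictly from $\infty$ to $0$. Now use (3.2). ∎

The first assertion contains the conjecture of [3].

**Theorem 4.2** (Concavity of stock demand). *Let $\sigma_C$ be constant. For every $t$, the function*
$$
w(t,\chi):=\min\{v(t,1/\chi),\,v_0\}
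$$
*is nondecreasing and concave in $\chi>0$. The amount $x\hat\pi(t,x/y)$ invested in the stock is jointly concave in $(x,y)$ if $\rho<\rho^*$, and jointly convex if $\rho>\rho^*$.*

*Proof.* Take a sequence from Lemma 3.6. By (2.8), $v^n$ is nondecreasing in $\chi$. Where $v^n\le v_0$ we have $q^n\ge q_0$, so $\alpha^n=\beta^n=0$ and Proposition 3.5 gives $\Gamma^n\ge0$. By (2.8) again, $v^n$ is concave in $\chi$ until it reaches $v_0$. Thus $\min\{v^n,v_0\}$ is nondecreasing and concave, and so is its limit $w$.

Finally,
$$
x\hat\pi(t,x/y)=\pi_Hx+(\pi_M-\pi_H)\,x\,w(t,y/x),
$$
and $x\,w(t,y/x)$ is jointly concave as the perspective of a concave function. ∎

**Theorem 4.3** (Unhedgeable income risk). *Consider two endowments with parameters $(\mu_C,\sigma_C,\rho)$ and $(\tilde\mu_C,\tilde\sigma_C,\tilde\rho)$, the other parameters being the same. Suppose that both volatilities are constant and that*
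$$
\tilde\rho\tilde\sigma_C=\rho\sigma_C,\qquad \tilde\eta>\eta,\qquad \tilde\mu_C\le\mu_C .
$$
*Then $\tilde h(t,z)<h(t,z)$ for all $t<T$ and $z>0$. In particular, the optimal share for the riskier endowment lies between $\pi_M$ and $\hat\pi(t,z)$.*

*Proof.* The two models have the same $\pi_H,k,p_0,q_0$. Let $\Delta:=\tilde\eta^2-\eta^2$ and take $(m^n,\delta^n)$ from Lemma 3.6. Choose smooth $\tilde\delta^n\ge\delta^n$ converging uniformly to $\tilde\delta$. Then $(m^n+\Delta,\tilde\delta^n)$ is an approximating sequence for the second model. We omit the index $n$ in the computations.

Step 1: Weak inequality. We have $\tilde a=a+\Delta/2$ and $\tilde M=M+\Delta(R-q)$. When evaluated at $\lambda$, the right-hand side of (2.7) for the second datum therefore exceeds $\lambda_\tau$ by
$$
\Sigma:=\frac\Delta2\bigl[\Gamma+2(R-q)s+2s^2\bigr]+(\tilde\delta-\delta)s .
$$
Proposition 3.5 and (3.5) give
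$$
\Sigma\ge\frac\Delta2(2-\beta_0)s^2\ge0 .
$$
By the mean value theorem and $|\Gamma|\le C(1+e^{-\xi})$, the difference $\tilde\lambda-\lambda$ satisfies the hypotheses of Lemma 3.1. Hence $P:=\tilde q-q\ge0$.

Step 2: Strict inequality. Subtracting the two conservation laws gives
$$
P_\tau-\bigl(\tilde a(\tilde q)P_\xi+BP\bigr)_\xi=q\Sigma .
$$
Here $B$ is the sum of $e^{-\xi}$, a difference quotient of $(q-1)\tilde\Psi$, and $q_\xi$ times a difference quotient of $\tilde a$. As $q\tilde a_q=\tilde m-2\tilde a$, both $B$ and $\partial_\xi[\tilde a(\tilde q)]$ are locally bounded uniformly in $n$.

By the proof of Theorem 4.1, $q\Sigma$ is bounded away from zero on compact subsets of $\{\tau>0\}$, uniformly for large $n$. Test the equation with a nonnegative bump function supported in a rectangle $Q\subset(0,T)\times\mathbb R$, and move all derivatives off $P$. This gives $\liminf_n\int_QP>0$. By (3.7), the limit of $P$ is positive for all $\tau>0$. ∎

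## 5 The optimal strategy over the life cycle

Throughout this section $\sigma_C$ is constant and $\rho\ne\rho^*$. We compare ages in three ways: at fixed wealth relative to income, at fixed wealth relative to human capital, and along the optimal path.

### 5.1 Fixed wealth-to-income ratio

We call the feedback a *glide path* if $t\mapsto|\hat\pi(t,z)-\pi_M|$ is nonincreasing for every $z$. By Theorem 4.1, the share then descends to $\pi_M$ if $\rho<\rho^*$ and ascends to it if $\rho>\rho^*$.

**Theorem 5.1** (Characterization of glide paths). *Let $\sigma_C$ be constant and $\rho\ne\rho^*$.*

1. *If $\mu_C$ is nonincreasing, then $h(\cdot,z)$ is strictly decreasing for every $z$. In particular, the feedback is a glide path.*
2. *If the feedback is a glide path, then $\varphi$ is nonincreasing.*
3. *Keep all parameters other than $r$ fixed, including $\theta$. The feedback is a glide path for every $r$ if and only if expected income is log-concave in age.*

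*Proof.* For 1, use Lemma 3.6 with functions $\delta^n$ that are nondecreasing in $t$, and put $f^n:=-\lambda^n_\tau$. By (3.6), $\mathcal L^nf^n=-\delta^n_\tau s^n\ge0$. By (2.7), $f^n=e^{-\xi}$ at $\tau=0$. The continuous limit $\lambda$ equals $\log R$ at $\tau=0$ and is smaller for $\tau>0$, so the integral hypothesis of Lemma 3.7 holds. Hence $\lambda$ is strictly decreasing in $\tau$, which is the claim.

For 2, note that for large $z$ the constraint is slack at all times. Then $h(\cdot,z)$ is nonincreasing, and it converges to $\varphi$ as $z\to\infty$ by (3.1).

In 3, sufficiency is statement 1. For necessity, substitute $t'=t+\vartheta/r$ in (1.2). Dominated convergence gives
$$
\lim_{r\to\infty}\bigl(r^2\varphi(t)-r\bigr)=\mu_C(t)-\rho\theta\sigma_C,\qquad t<T .
$$
By statement 2, the right-hand side is a limit of nonincreasing functions. ∎

### 5.2 Fixed ratio of wealth to human capital

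In (0.1), age matters only through human capital. Here it has a separate effect, which works against the glide path.

**Theorem 5.2** (The pure horizon effect). *Let $\sigma_C$ be constant and $\varphi$ nonincreasing; the latter holds if $\mu_C$ is nonincreasing. For every $\zeta>0$, the function*
$$
t\mapsto \frac{h(t,\zeta\varphi(t))}{\varphi(t)}
$$
*is strictly increasing on $[0,T)$, with limit $1$. Hence $\hat\pi(t,\zeta\varphi(t))$ is nondecreasing in $t$ if $\rho<\rho^*$ and nonincreasing if $\rho>\rho^*$, strictly so where the constraint is slack.*

*Proof.* Step 1: Approximation. For $\varepsilon>0$, the function $e^{\varepsilon\tau}\varphi$ has a strictly positive $\tau$-derivative on $[0,T]$. It corresponds through (1.2) to the continuous rate
$$
\delta-\varepsilon-(1-e^{-\varepsilon\tau})/\varphi,
$$
which tends uniformly to $\delta$ as $\varepsilon\downarrow0$. Approximating these rates closely enough by smooth ones gives $\delta^n\to\delta$ with $\varphi^n_\tau\ge0$. Complete them to regular data by Lemma 3.6.

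Step 2: Monotonicity. Omitting the index $n$, put
$$
f:=\varphi\lambda_\tau+\varphi_\tau s .
$$
This is $\varphi$ times the $\tau$-derivative of $\lambda$ along the curves $z=\zeta\varphi$, and it vanishes at $\tau=0$. Using (3.6), the identity $\varphi_{\tau\tau}=-\delta_\tau\varphi-\delta\varphi_\tau$, and (3.4), we find
$$
\mathcal Lf=\varphi_\tau\bigl[\lambda_\tau-\delta s+e^{-\xi}(1-s)\bigr]=\varphi_\tau\bigl(aY+\eta^2H_1\bigr).
$$
This is nonnegative by Proposition 3.5, so $f\ge0$ by Lemma 3.7.

Step 3: Strictness. Along $z=\zeta\varphi$ we have $\lambda=\log R-\log\bigl(1+h/(\zeta\varphi)\bigr)$. By (3.1), the limiting ratio $h/\varphi$ tends to $1$ uniformly as $\tau\downarrow0$ and is smaller than $1$ for $\tau>0$. The change of variables from $(\tau,\log\zeta)$ to $(\tau,\xi)$ has Jacobian one. Thus the integral hypothesis of Lemma 3.7 holds, and the limit $\lambda$ is strictly increasing in $\tau$ along each curve. ∎

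*Remark 5.3.* The converse of Theorem 5.1(2) is false. Take a smooth nonincreasing $\varphi$ that is constant on an interval $[0,t_1]$ and equals $T-t$ near $T$. It arises from the rate $\delta=(1+\varphi')/\varphi$, and hence from a continuous $\mu_C$. By Theorem 5.2, $h(\cdot,z)$ is strictly increasing on $[0,t_1]$ for every $z$. So (0.1) is a glide path, but the optimal feedback is not.

### 5.3 The share along the optimal path

A statement at fixed $z$ does not determine the age profile of an individual saver, whose wealth is random. By Itô's formula, her income-to-wealth ratio $\chi_t:=c_t/A_t$ satisfies
$$
\frac{d\chi_t}{\chi_t}=-\bigl[\chi_t+g(t,\pi^*_t)\bigr]dt-\sigma(\pi^*_t-\pi_H)\,dW^1_t+\eta\,dW^2_t, \tag{5.1}
$$
where
$$
g(t,\pi):=r+\sigma(\theta+\rho\sigma_C)\pi-\sigma^2\pi^2-\mu_C(t)=\delta(t)+\sigma(\pi-\pi_H)(\theta-\sigma\pi).
$$

**Theorem 5.4** (Supermartingale property). *Let $\sigma_C$ be constant and $\rho<\rho^*$. Suppose that one of the following conditions holds.*

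- *(a) $\mu_C$ is nonincreasing, and $g(t,\pi)\ge0$ for all $t$ and all $\pi$ between $\pi_M$ and $\pi_0$.*
- *(b) $\overline\pi\le\theta/\sigma$, and $(1+R)\eta^2\varphi(t)\le4$ for all $t$.*

*Then the optimal share $\pi^*$ is a supermartingale, for every initial wealth and income. If instead $\rho>\rho^*$ and (a) holds, then $\pi^*$ is a submartingale.*

*Proof.* Since $\pi^*_t=\pi_H+(\pi_M-\pi_H)w(t,\chi_t)$, it suffices to show that the bounded process $w(t,\chi_t)$ is a supermartingale.

Step 1: Condition (a). By (5.1), $\chi$ is a positive local supermartingale, hence a supermartingale. By Theorems 4.2 and 5.1, $w$ is nonincreasing in $t$, and it is nondecreasing and concave in $\chi$. For $t\le t'$, Jensen's inequality gives
$$
\mathbb E[w(t',\chi_{t'})\mid\mathcal F_t]\le\mathbb E[w(t,\chi_{t'})\mid\mathcal F_t]\le w\bigl(t,\mathbb E[\chi_{t'}\mid\mathcal F_t]\bigr)\le w(t,\chi_t).
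$$

Step 2: Regularity where the constraint is slack. Along a sequence from Lemma 3.6, $q^n\to q$ locally uniformly and $q^n_\xi$ is uniformly bounded. Thus $q$ is a weak solution of (2.6) with bounded $q_\xi$. On the open set $\mathcal D:=\{0<\tau<T,\ q>q_0\}$ we have
$$
a=\tfrac12(\eta^2+k^2/q^2),\qquad m=\eta^2,\qquad M=\eta^2(R-q).
$$
The change of variable $\xi\mapsto\xi+\int_0^\tau\delta$ removes the term $\delta q_\xi$. It leaves coefficients that are $C^1$ in time and smooth in the other variables. Interior Hölder and Schauder estimates show that $q\in C^{1,2}(\mathcal D)$, so (2.7) holds there classically.

Step 3: Condition (b). By (5.1), (2.8) and (2.7), the drift of $v(t,1/\chi_t)$ in $\mathcal D$, divided by $v$, equals
$$
\lambda_\tau-a\Gamma-(\chi+g)s=-\chi-(g-\delta)s+\eta^2s(R-q+s). \tag{5.2}
$$
We have $g\ge\delta$, because $\pi_H<\pi^*\le\theta/\sigma$. The bound $h\le\varphi$ gives $\chi\ge(v-1)/\varphi$. Concavity of $w$ and $w(t,0+)=1$ give $\chi v_\chi\le v-1$, that is, $s\le1-1/v$. Finally, $R-q=R(1-1/v)$. Since $(v-1)/v^2\le1/4$, the expression (5.2) is at most
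$$
(v-1)\Bigl[-\frac1\varphi+(1+R)\eta^2\,\frac{v-1}{v^2}\Bigr]\le0 .
$$

Let $\phi$ be smooth, nondecreasing, concave, and constant on a neighbourhood of $[v_0,\infty)$. By Itô's formula, $\phi(v(t,1/\chi_t))$ is a bounded local supermartingale, hence a supermartingale. Such functions approximate $\min\{\cdot,v_0\}$ uniformly on $[1,\infty)$, which completes the proof. ∎

For example, take $r=0.02$, $\sigma=0.16$, $\theta=0.25$, $R=5$, $\sigma_C=0.1$, $\rho=0$ and $[\underline\pi,\overline\pi]=[0,1]$. Condition (a) covers every nonincreasing growth rate $\mu_C\le0.03$, at every horizon. Condition (b) covers every income profile whose human capital never exceeds $66$ times annual income.

The next result shows that some condition of this kind is needed.

**Proposition 5.5** (A rising expected share). *Let $\sigma_C$ be constant, $\rho<\rho^*$, and $\gamma k\theta\varphi(0)>R^2$. Then there is $t>0$ such that $\mathbb E[\pi^*_t]>\pi^*_0$ for all sufficiently large initial wealth-to-income ratios.*

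*Proof.* Start at time $0$ with income $1$ and wealth $x$. Let $Z$ and $Z^M$ be the values of one unit invested without endowment according to $\pi^*$ and $\pi_M$, respectively. Then
$$
A_t=Z_t\Bigl(x+\int_0^t\frac{c_{t'}}{Z_{t'}}\,dt'\Bigr),
$$
so $x\chi_t\le c_t/Z_t$ is bounded in $L^2$, uniformly in $x$ and $t$.

As $0\le\pi^*_t-\pi_M\le C\chi_t$, we obtain $Z_t\to Z^M_t$ and $x\chi_t\to c_t/Z^M_t$ in probability when $x\to\infty$. By (3.1), (3.2) and uniform integrability,
$$
x\,\mathbb E[\pi^*_t-\pi_M]\to(\pi_M-\pi_H)\,\varphi(t)\exp\Bigl(-\int_0^tg(t',\pi_M)\,dt'\Bigr).
$$
The logarithmic derivative of the limit is $\gamma k\theta/R^2-1/\varphi(t)$, which is positive near $t=0$. ∎

The hypothesis holds if $0<\gamma<1$, $\theta>0$, $\rho=0$, $\mu_C=r$ and $T>R^2/(\gamma\theta^2)$. For these parameters the feedback is a descending glide path by Theorem 5.1, and yet the expected share of a wealthy saver initially rises.

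## 6 Conclusion

With constant income volatility and subcritical correlation, the usual life-cycle advice holds in a precise form despite unhedgeable income and portfolio bounds. Stock demand is concave in wealth and income, income risk reduces it, and log-concave income profiles produce descending glide paths. The descent is due to the depletion of human capital, since a shorter horizon alone works in the opposite direction.

The proofs use power utility, a single stock and the absence of intermediate consumption. Beyond Theorem 4.1, the results on the strategy also use constant income volatility. We make no claim for models without these features.
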